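# EXACT SOBOLEV EXPONENTS FOR DIFFERENTIABILITY IN OPTIMAL CONTROL BY THE COEFFICIENTS OF SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the Dirichlet problem for a monotone semilinear elliptic equation in a bounded Lipschitz domain of $R^n$, $n\ge3$. The controls are the uniformly elliptic leading coefficients, normed in $W_m^1$, and a function in the nonlinear term. For integral criteria of at most quadratic growth in the gradient of the state, we prove continuous Fréchet differentiability on the feasible set for every $m\ge2$ and every ellipticity ratio. Suppose further that the data are smooth, the equation is affine in the second control, and the criterion has a specified quadratic structure. Then the criterion has $j$ continuous derivatives whenever $m\ge\max\{2,\,jn/(n+j-2)\}$. For every $j$ this bound is exact if the ellipticity ratio is unrestricted.*

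Tagiyev [1, Theorems 4, 5] considered diagonal leading coefficients $k_i\in W^1_{m_i}$, $m_i>3$, in special three-dimensional domains. For a criterion not containing $\nabla u$ he proved continuous differentiability and deduced a variational inequality. His argument uses the continuity of the coefficients and $W_2^2$-estimates. Well-posedness and optimality conditions for related problems are studied in [2–5].

Two approaches to differentiability are available for discontinuous coefficients. In the norm of $L_\infty$ the dependence on the coefficients is smooth, even with values in Sobolev–Campanato spaces [6]. This covers $W_m^1$ for $m>n$. Jin and Maass [7] obtained differentiability in $L_r$ with $r<\infty$, and Alalabi, Bociu and Manns [8] recently treated first and second derivatives in such norms. The first-order result [8, Theorem 2.13] requires $r>2t/(t-2)$, where $t>2$ is the Meyers–Gröger exponent. This exponent tends to $2$ as the ellipticity ratio grows [9]. The Sobolev embedding therefore gives all ratios when $m\ge n$, but only a bounded range of ratios for a fixed $m<n$.

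We find exactly which $m$ serve for all ratios. For the first and second derivatives the answer is $m\ge2$ in every dimension $n\ge3$. For $n=3$ the least exponents giving $1,2,3,4,\dots$ derivatives are
$$2,\quad 2,\quad 9/4,\quad 12/5,\quad\dots$$
The proof combines known Morrey estimates with D. R. Adams' trace inequality. Its main step shows that a derivative of any order is small as soon as one of its arguments is supported on a small set.

## 1. Statement of the problem

Let $\Omega\subset R^n$, $n\ge3$, be a bounded Lipschitz domain with boundary $\Gamma$. Fix a finite $p$ with $p>n/2$ and $p\ge2$; for $n=3$ one may take $p=2$. Let $S$ be the space of symmetric $n\times n$ matrices, with scalar product $h:k$. Let $G=[q_0,q_1]$, and let $K\subset S$ be a closed convex set whose elements satisfy $\nu I\le k\le\mu I$, where $\nu>0$. We write $\|\cdot\|_r$ for the norm of $L_r(\Omega)$. The constants $M$ may depend on the data, the exponents and the order of differentiation, but never on the controls.

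The process is described by the problem
$$-\operatorname{div}(k(x)\nabla u)+f(x,u,q(x))=f_0(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma, \tag{1}$$
where $f_0\in L_p(\Omega)$. Denote by $U$ the set of all measurable pairs $\vartheta=(k,q):\Omega\to K\times G$. For $1\le m<\infty$ put
$$B=W_m^1(\Omega;S)\times L_p(\Omega),\qquad Z=L_\infty(\Omega;S)\times L_p(\Omega),$$
each with the sum of the two norms. The set of feasible controls is any nonempty convex set $V\subset U\cap B$. The set used in [1] is of this kind, with $m=\min m_i$. We minimize over $V$ the functional
$$J(\vartheta)=\int_\Omega F(x,u,\nabla u,k,q)\,dx, \tag{2}$$
where $u=u(\vartheta)$ solves (1).

The functions $f(x,u,q)$ and $F(x,u,\xi,k,q)$ are measurable in $x$ and continuously differentiable in the other variables. For each $R>0$ we assume that there are $a_R\in L_p(\Omega)$, $b_R\in L_1(\Omega)$ and a number $C_R$ such that, for almost all $x$ and all $|u|\le R$, $\xi\in R^n$, $k\in K$, $q\in G$:

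1) $f_u\ge0$ and $|f|+|f_u|+|f_q|\le a_R(x)$;

2) $|F|+|F_q|^2\le b_R(x)+C_R|\xi|^2$ and $|F_u|+|F_k|+|F_\xi|^2\le a_R(x)+C_R|\xi|^2$.

These majorants replace the assumptions on superposition operators made in [1]. For higher derivatives we also use the following condition.

3) The functions have the form
$$f=\varphi_0(x,u)+q\varphi_1(x,u),\qquad F=b(x)+c_0q^2+F_0+F_1q+F_2\cdot\xi+F_3\xi\cdot\xi,$$
where $b\in L_1(\Omega)$, $c_0$ is a constant and $F_i=F_i(x,u,k)$. The coefficients $\varphi_i,F_i$ are measurable in $x$ and infinitely differentiable in $(u,k)\in R\times S$. On each bounded set of $(u,k)$, each of their derivatives of order $\ge0$ has a majorant depending only on $x$. This majorant lies in $L_p$ for $\varphi_0,F_0$, in $L_{2p}$ for $F_2$, and in $L_\infty$ for $\varphi_1,F_1,F_3$.

For example, all three conditions hold for $f=u^3+qu$ with $q_0\ge0$ and $F=|u-u_d|^2+|\xi-\xi_d|^2+q^2$ with $u_d\in L_p$, $\xi_d\in L_{2p}$.

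As in [1, 8], derivatives are taken along feasible increments. A map $\Phi$ from $V$ to a Banach space is *$j$ times continuously differentiable on $V$* if there are bounded $i$-linear maps $\Phi^{(i)}(\vartheta)$ on $B$, $0\le i\le j$, norm-continuous in $\vartheta\in V$, such that $\Phi^{(0)}=\Phi$ and
$$\Phi^{(i)}(\vartheta+z)=\Phi^{(i)}(\vartheta)+\Phi^{(i+1)}(\vartheta)[z,\cdot]+o(\|z\|_B)\qquad(i<j,\ \vartheta+z\in V).$$
If, in addition, $\Phi^{(j)}$ is Hölder continuous with exponent $\theta\in(0,1)$, we write $\Phi\in C^{j+\theta}(V)$.

The order of smoothness will be governed by the number
$$s_*(m)=\begin{cases}0,&1\le m<2,\\ m(n-2)/(n-m),&2\le m<n,\\ \infty,&m\ge n.\end{cases} \tag{3}$$

## 2. Correctness of the boundary value problem

Put $\Omega_r(x)=\{x'\in\Omega:|x'-x|<r\}$. For $n-2<\lambda<n$ the Morrey space $\mathcal M_\lambda$ is defined by the norm
$$[g]_\lambda=\sup_{x\in R^n,\ r>0}r^{-\lambda}\int_{\Omega_r(x)}|g|\,dx'.$$
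Let $X$ be the Banach space of those $v\in\mathring W_2^1(\Omega)$ for which $\|v\|_X=[\,|\nabla v|^2]_\lambda^{1/2}$ is finite. Morrey's Dirichlet growth theorem, applied to the extension by zero, gives a continuous embedding $X\subset C(\overline\Omega)$. Hölder's inequality gives $L_p\subset\mathcal M_\lambda$ for $\lambda\le n-n/p$.

We use two classical facts. The first is Adams' trace inequality [10, Theorem 7.2.2], combined with extension from a Lipschitz domain. For $2\le m<n$ and $n-2<\lambda<n$ it states that
$$\int_\Omega|h|^\sigma|g|\,dx\le M[g]_\lambda\|h\|^\sigma_{W_m^1},\qquad \sigma=\frac{m\lambda}{n-m}>m. \tag{4}$$
Taking $m=2$ and applying Hölder's inequality, we obtain for every $\lambda\in(n-2,n)$
$$\int_\Omega|h||g|\,dx\le M[g]_\lambda\|h\|_{W_2^1}. \tag{5}$$

The second fact is the De Giorgi–Nash estimate in its energy form. There are $\lambda_0>n-2$ and $r_0\in(0,1]$, depending only on $\Omega$ and $\mu/\nu$, with the following property. Let $k:\Omega\to S$ be measurable with $\nu I\le k\le\mu I$. Let $x\in\overline\Omega$, $0<\rho\le r\le r_0$, and let $y\in\mathring W_2^1(\Omega)$ satisfy $\operatorname{div}(k\nabla y)=0$ in $\Omega_r(x)$. Then
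$$\int_{\Omega_\rho(x)}|\nabla y|^2\le M(\rho/r)^{\lambda_0}\int_{\Omega_r(x)}|\nabla y|^2. \tag{6}$$
This follows from the interior and boundary Hölder estimates [11, §§8.9, 8.10] and the inequalities of Caccioppoli and Poincaré.

From now on we fix $\lambda$ with
$$n-2<\lambda<\min\{\lambda_0,\ n-n/p\}.$$
Estimates like the next one are known [6]. We give the proof because we need uniform constants.

**Lemma 1.** *Let $k:\Omega\to S$ be measurable with $\nu I\le k\le\mu I$. Let $0\le c\in L_p(\Omega)$, and suppose that $Q=[g]_\lambda+[\,|H|^2]_\lambda^{1/2}<\infty$. Then the equation*
$$-\operatorname{div}(k\nabla v)+cv=g+\operatorname{div}H$$
*has a unique solution in $\mathring W_2^1(\Omega)$, and*
$$\|v\|_\infty\le MQ,\qquad \|v\|_X\le M(1+\|c\|_p)Q,$$
*where $M$ is independent of $k,c,g,H$.*

**Proof.** Since $p>n/2$, the Lax–Milgram lemma and (5) give unique solvability and $\|\nabla v\|_2\le MQ$.

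First let $c=0$. Fix $x\in\overline\Omega$ and $r\le r_0$. Let $w\in\mathring W_2^1(\Omega_r(x))$ solve the same equation in $\Omega_r(x)$, and extend it by zero. Inequality (4) with $m=2$, in which $\sigma>2$, gives
$$\int|gw|\,dx\le M[g]_\lambda r^{\lambda(1-1/\sigma)}\|\nabla w\|_2\le MQr^{\lambda/2}\|\nabla w\|_2.$$
Hence $\|\nabla w\|_2^2\le MQ^2r^\lambda$. Apply (6) to $v-w$. For $e(\rho)=\int_{\Omega_\rho(x)}|\nabla v|^2$ we get
$$e(\rho)\le M(\rho/r)^{\lambda_0}e(r)+MQ^2r^\lambda\qquad(0<\rho\le r\le r_0).$$
As $\lambda<\lambda_0$, the iteration lemma [12, Ch. III, Lemma 2.1] yields $e(\rho)\le M(e(r_0)+Q^2)\rho^\lambda$. Thus $\|v\|_X\le MQ$.

For general $c$, let $v_0$ be the solution with $c=0$. Subtract the two equations and test with $(v-v_0-\|v_0\|_\infty)^+$. Where this function is positive we have $cv\ge0$, so it vanishes identically. The same reasoning applies to $-v$. Therefore $\|v\|_\infty\le2\|v_0\|_\infty\le MQ$. Finally, move $cv\in L_p\subset\mathcal M_\lambda$ to the right-hand side and use the case $c=0$. ∎

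**Theorem 1.** *Under condition 1), problem (1) has for each $\vartheta\in U$ a unique weak solution in $\mathring W_2^1(\Omega)\cap L_\infty(\Omega)$, and $\|u(\vartheta)\|_X\le M$. If $\vartheta_l,\vartheta\in U$ and $\vartheta_l\to\vartheta$ in measure, then $u(\vartheta_l)\to u(\vartheta)$ in $W_2^1(\Omega)$.*

**Proof.** Replace the argument $u$ of $f$ by its truncation at the levels $\pm R$. The resulting operator is continuous and strongly monotone on $\mathring W_2^1$, so the truncated problem has a solution $u$. This function solves the equation of Lemma 1 with $H=0$, $g=f_0-f(\cdot,0,q)$ and some $c$ satisfying $0\le c\le a_R$. Hence $\|u\|_\infty$ is bounded independently of $R$ and $\vartheta$. For a sufficiently large fixed $R$ the truncation is inactive, and Lemma 1 bounds $\|u\|_X$. Uniqueness follows from monotonicity.

Monotonicity also gives, with $u=u(\vartheta)$,
$$\|u(\vartheta_l)-u\|_{W_2^1}\le M\big(\|(k_l-k)\nabla u\|_2+\|f(\cdot,u,q_l)-f(\cdot,u,q)\|_2\big).$$
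The right-hand side tends to zero by dominated convergence. ∎

## 3. Differentiability of the functional and the necessary condition of optimality

For $\vartheta\in U$ define the adjoint state $\psi\in\mathring W_2^1(\Omega)$ by
$$-\operatorname{div}(k\nabla\psi)+f_u\psi=-F_u+\operatorname{div}F_\xi. \tag{7}$$
The derivatives of $f$ and $F$ are evaluated at $\vartheta$ and its state. By Theorem 1, conditions 1), 2) and Lemma 1, $\psi$ is well defined and $\|\psi\|_X\le M$. Put
$$g_1(\vartheta)=\nabla u\odot\nabla\psi+F_k,\qquad g_2(\vartheta)=f_q\psi+F_q, \tag{8}$$
where $\odot$ is the symmetrized tensor product.

**Theorem 2.** *Let conditions 1), 2) hold and let $m\ge2$. Then $J$ is continuously differentiable on $V$, and*
$$J'(\vartheta)[(\delta k,\delta q)]=\int_\Omega\big(g_1(\vartheta):\delta k+g_2(\vartheta)\,\delta q\big)\,dx. \tag{9}$$
*This remains true when the norm of $B$ is replaced by that of $W_2^1\times L_2$.*

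**Proof.** It suffices to prove the last assertion. We use an averaged adjoint state, a device found, for example, in [4, 13].

Let $\vartheta$ and $\tilde\vartheta=(\tilde k,\tilde q)=\vartheta+(\delta k,\delta q)$ belong to $U$, with states $u$ and $\tilde u=u+\delta u$. A bar over a derivative of $f$ or $F$ denotes its mean over the segment joining $(u,\nabla u,\vartheta)$ to $(\tilde u,\nabla\tilde u,\tilde\vartheta)$. Then
$$-\operatorname{div}(\tilde k\nabla\delta u)+\bar f_u\delta u=\operatorname{div}(\delta k\nabla u)-\bar f_q\delta q. \tag{10}$$
Let $\bar\psi\in\mathring W_2^1$ solve
$$-\operatorname{div}(\tilde k\nabla\bar\psi)+\bar f_u\bar\psi=-\bar F_u+\operatorname{div}\bar F_\xi. \tag{11}$$
As before, $\|\bar\psi\|_X\le M$. We have
$$J(\tilde\vartheta)-J(\vartheta)=\int_\Omega(\bar F_u\delta u+\bar F_\xi\cdot\nabla\delta u+\bar F_k:\delta k+\bar F_q\delta q)\,dx.$$
Testing (11) with $\delta u$ and (10) with $\bar\psi$ turns this into
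$$J(\tilde\vartheta)-J(\vartheta)=\int_\Omega(\bar g_1:\delta k+\bar g_2\,\delta q)\,dx, \tag{12}$$
where $\bar g_1=\nabla u\odot\nabla\bar\psi+\bar F_k$ and $\bar g_2=\bar f_q\bar\psi+\bar F_q$. Here $[\bar g_1]_\lambda\le M$. For $\tilde\vartheta=\vartheta$ these functions coincide with (8).

We claim that $(\bar g_1,\bar g_2)\in L_1\times L_2$ depends continuously on $(\vartheta,\tilde\vartheta)\in U\times U$ with respect to convergence in measure. Take a sequence of pairs, indexed by $l$, converging in measure to $(\vartheta,\tilde\vartheta)$. By Theorem 1 the states are uniformly bounded and converge in $W_2^1$. Every subsequence has a further subsequence along which the controls, the states and their gradients converge almost everywhere, and the gradients have a common majorant in $L_2$. By dominated convergence, $\bar f_u,\bar f_q$ converge in $L_p$, $\bar F_u,\bar F_k$ converge in $L_1$, and $\bar F_\xi,\bar F_q$ converge in $L_2$.

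Subtract equations (11) and test with $\bar\psi_l-\bar\psi$, which is bounded in $L_\infty\cap W_2^1$. This gives
$$\|\nabla(\bar\psi_l-\bar\psi)\|_2^2\le M\big(\|(\tilde k_l-\tilde k)\nabla\bar\psi\|_2+\|\bar f_{u,l}-\bar f_u\|_1+\|\bar F_{u,l}-\bar F_u\|_1+\|\bar F_{\xi,l}-\bar F_\xi\|_2\big)\to0.$$
Together with the uniform boundedness of $\bar\psi_l$, this proves the claim.

Now choose $\lambda'\in(n-2,\lambda)$. The definition of the Morrey norm gives
$$[g]_{\lambda'}\le[g]_\lambda^{\lambda'/\lambda}\|g\|_1^{1-\lambda'/\lambda}.$$
Hence $\bar g_1$ is also continuous with values in $\mathcal M_{\lambda'}$. By (5), applied with $\lambda'$, the pair $(\bar g_1,\bar g_2)$ is continuous with values in $(W_2^1\times L_2)^*$. Convergence in $W_2^1\times L_2$ implies convergence in measure. Therefore (12) gives both (9) and the continuity of $J'$. ∎

**Remark 1.** By (5), the Neumann problem $-\Delta\Psi+\Psi=g_1$ has a unique weak solution $\Psi\in W_2^1(\Omega;S)$. The gradient of $J$ in the Hilbert space $W_2^1\times L_2$ is $(\Psi,g_2)$. For diagonal controls, the diagonal entries of $\Psi$ are the functions $\psi_i$ in formula (26) of [1].

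The necessary condition needs only directional derivatives, so it holds without restriction on $m$.

**Theorem 3.** *Let conditions 1), 2) hold, let $m\ge1$, and let $\vartheta_*=(k_*,q_*)$ be a local minimizer of $J$ on $V$. Then for all $(k,q)\in V$*
$$\int_\Omega\big(g_1(\vartheta_*):(k-k_*)+g_2(\vartheta_*)(q-q_*)\big)\,dx\ge0.$$

**Proof.** Apply (12) to $\vartheta_*$ and $\vartheta_*+t((k,q)-\vartheta_*)$, divide by $t$, and let $t\downarrow0$. The passage to the limit is justified because $k-k_*$ and $q-q_*$ are bounded and $\bar g_1,\bar g_2$ converge in $L_1$. ∎

## 4. Derivatives of higher order

In this section $(\Phi,\gamma)$ stands for either $(J,1)$ or $(u,1/2)$. In the second case $u$ is the map $\vartheta\mapsto u(\vartheta)$, and $\|\cdot\|$ is the norm of $W_2^1(\Omega)$.

**Theorem 4.** *Let conditions 1)–3) hold and let $2\le m<n$. Put $\sigma=m\lambda/(n-m)$, so that $\sigma>s_*(m)\ge2$. Then $J\in C^s(V)$ for every noninteger $s\in(0,\sigma)$, and $u:V\to W_2^1(\Omega)$ belongs to $C^s(V)$ for every noninteger $s\in(0,\sigma/2)$. For $m\ge n$ both maps have continuous derivatives of all orders on $V$.*

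We first prove two lemmas. For a measurable set $\Sigma\subset\Omega$ put
$$\mathcal C(\Sigma)=\sup\Big\{\int_\Sigma|g|\,dx:\ [g]_\lambda\le1\Big\}.$$
For $2\le m<n$, inequality (4) and Chebyshev's inequality give
$$\mathcal C(\{|h|>t\})\le Mt^{-\sigma}\|h\|_{W_m^1}^\sigma. \tag{13}$$

**Lemma 2.** *Let conditions 1)–3) hold. Near every point of $U$, the map $\Phi$ has an infinitely differentiable extension to a neighbourhood in $Z$. These extensions can be chosen so that any two agree near each point of $U$ common to their domains. For $\vartheta\in U$, $N\ge1$ and $z_i\in Z$,*
$$\|\Phi^{(N)}(\vartheta)[z_1,\dots,z_N]\|\le M\prod_{i=1}^N\|z_i\|_Z. \tag{14}$$
*If one of the $z_i$ has the form $(h,0)$ with $h=0$ outside $\Sigma$, then*
$$\|\Phi^{(N)}(\vartheta)[z_1,\dots,z_N]\|\le M\,\mathcal C(\Sigma)^\gamma\prod_{i=1}^N\|z_i\|_Z. \tag{15}$$

**Proof.** Let $Y=\{\Delta v:v\in X\}$, with norm $\|\Delta v\|_Y=\|v\|_X$. Lemma 1 with $k=\nu I$ and $c=0$ shows that
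$$\|g+\operatorname{div}H\|_Y\le M\big([g]_\lambda+[\,|H|^2]_\lambda^{1/2}\big).$$

Call a map *regular* if it is infinitely differentiable and each of its derivatives of order $\ge0$ is bounded on bounded sets. By Taylor's formula, each coefficient in condition 3) generates a regular superposition operator from $L_\infty\times L_\infty$ to the Lebesgue space containing its majorants. Recall that $X\subset L_\infty$ and $L_p\subset\mathcal M_\lambda$. Also
$$[\,|H_1||H_2|\,]_\lambda\le[\,|H_1|^2]_\lambda^{1/2}[\,|H_2|^2]_\lambda^{1/2}.$$
Consequently the following functions of the independent variables $(u,\vartheta)\in X\times Z$ are regular:

- $E(u,\vartheta)=-\operatorname{div}(k\nabla u)+f(\cdot,u,q)-f_0$ and $-F_u+\operatorname{div}F_\xi$, with values in $Y$;
- $f_u$, with values in $L_p$;
- $F_k$, with values in $\mathcal M_\lambda$;
- the real-valued function $\int_\Omega F\,dx$.

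By Theorem 1 and Lemma 1, the operators $E_u(u(\vartheta),\vartheta):X\to Y$, $\vartheta\in U$, are isomorphisms with uniformly bounded inverses. The implicit function theorem gives, near each point of $U$, a smooth branch $u(\vartheta)\in X$ of solutions of $E=0$. At points of $U$ the branch equals the state, by the uniqueness in Theorem 1. The local uniqueness in the implicit function theorem then shows that two branches agree near every common point of $U$. After shrinking the neighbourhoods, formulas (2), (7) and (8) extend $J$, $\psi\in X$ and $g_1\in\mathcal M_\lambda$ smoothly.

Differentiate $E(u(\vartheta),\vartheta)=0$ and (7) repeatedly. At each step the highest derivative is obtained by applying $E_u^{-1}$ to terms that are already bounded. Since $U$ is bounded in $Z$, induction shows that every derivative of $u,\psi\in X$, of $g_1\in\mathcal M_\lambda$ and of $J$ is bounded on $U$. In particular, (14) holds.

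We may also regard $E_u$ as an operator from $\mathring W_2^1$ to $W_2^{-1}$. As such it depends smoothly on $\vartheta$, with derivatives bounded on $U$, and it is uniformly coercive on $U$. Its inverse $T(\vartheta):W_2^{-1}\to\mathring W_2^1$ is therefore smooth near each point of $U$, and each derivative of $T$ is bounded on $U$. In a full $Z$-neighbourhood of any point of $U$, the chain rule and (7) give
$$J'(\vartheta)[(h,0)]=\int_\Omega h:g_1(\vartheta)\,dx,\qquad u'(\vartheta)[(h,0)]=T(\vartheta)\operatorname{div}(h\nabla u(\vartheta)). \tag{16}$$

Higher derivatives are symmetric, so in (15) we may assume $z_1=(h,0)$. Differentiating the first formula of (16), we get
$$|J^{(N)}(\vartheta)[z_1,\dots,z_N]|\le\|h\|_\infty\int_\Sigma\big|g_1^{(N-1)}(\vartheta)[z_2,\dots,z_N]\big|\,dx.$$
This proves (15) for $J$.

Differentiating the second formula gives a finite sum of terms $T^{(i)}(\vartheta)[\dots]\operatorname{div}(h\nabla v)$, where $v=u^{(N-1-i)}(\vartheta)[\dots]$. The arguments $z_2,\dots,z_N$ are distributed between the two brackets. Since
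$$\|\operatorname{div}(h\nabla v)\|_{W_2^{-1}}\le\|h\nabla v\|_2\le\|h\|_\infty\,\mathcal C(\Sigma)^{1/2}\|v\|_X,$$
we obtain (15) for $u$. ∎

**Lemma 3.** *Let conditions 1)–3) hold and let $2\le m<n$. Let $\theta_1,\dots,\theta_N\in(0,1]$ satisfy $s=\sum\theta_i<\gamma\sigma$. Then for $\vartheta\in U$ and $z_i\in Z\cap B$*
$$\|\Phi^{(N)}(\vartheta)[z_1,\dots,z_N]\|\le M\prod_{i=1}^N\|z_i\|_Z^{1-\theta_i}\|z_i\|_B^{\theta_i}. \tag{17}$$

**Proof.** We decompose by level sets, as in Marcinkiewicz interpolation. For $0\ne z=(h,\delta q)\in Z\cap B$ put $\tau=\|z\|_B$ and
$$z^0=(h\mathbf 1_{\{|h|\le\tau\}},\ \delta q),\qquad z^l=(h\mathbf 1_{\{2^{l-1}\tau<|h|\le2^l\tau\}},\ 0)\quad(l\ge1).$$
Then $z=\sum_lz^l$, and the sum is finite because $h$ is bounded. The pieces belong to $Z$, though not necessarily to $B$. For $0<\theta\le1$,
$$\|z^l\|_Z\le\min\{\|z\|_Z,\ 2^{l+1}\tau\}\le2\cdot2^{l\theta}\|z\|_Z^{1-\theta}\|z\|_B^\theta. \tag{18}$$
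By (13), for $l\ge1$ the piece $z^l$ vanishes outside a set $\Sigma$ with $\mathcal C(\Sigma)\le M2^{-l\sigma}$.

Decompose each $z_i$ in this way. Consider the term with indices $l_1,\dots,l_N$, and put $L=\max l_i$. Use (14) if $L=0$. Otherwise apply (15) to an argument whose index is $L$. In both cases
$$\|\Phi^{(N)}(\vartheta)[z_1^{l_1},\dots,z_N^{l_N}]\|\le M2^{-\gamma\sigma L}\prod_i\|z_i^{l_i}\|_Z.$$
By (18), this is at most $M2^{(s-\gamma\sigma)L}$ times the product in (17). There are at most $(L+1)^N$ terms with a given $L$, and the series $\sum_L(L+1)^N2^{(s-\gamma\sigma)L}$ converges. ∎

**Proof of Theorem 4.** Let $s=j+\theta<\gamma\sigma$, where $j\ge0$ is an integer and $0<\theta<1$. The space $Z\cap B$ is dense in $B$. By (17) with all exponents equal to $1$, the maps $\Phi^{(i)}(\vartheta)$, $1\le i\le j$, extend from $Z\cap B$ to bounded $i$-linear maps on $B$, uniformly in $\vartheta$.

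Let $\vartheta,\vartheta+z\in V$. Then $\|z\|_Z\le M$, and the segment joining the two controls lies in $U$. On arguments from $Z\cap B$, Lemma 2 gives
$$\Phi^{(i)}(\vartheta+z)-\Phi^{(i)}(\vartheta)=\int_0^1\Phi^{(i+1)}(\vartheta+tz)[z,\cdot]\,dt\qquad(0\le i\le j). \tag{19}$$
Apply (17) with exponent $\theta$ for $z$ and exponent $1$ for the other arguments. In the norm of multilinear maps on $B$ we obtain
$$\|\Phi^{(i)}(\vartheta+z)-\Phi^{(i)}(\vartheta)\|\le M\|z\|_B^\theta\qquad(0\le i\le j).$$
For $i<j$, inserting this estimate for $\Phi^{(i+1)}$ into (19) gives
$$\|\Phi^{(i)}(\vartheta+z)-\Phi^{(i)}(\vartheta)-\Phi^{(i+1)}(\vartheta)[z,\cdot]\|\le M\|z\|_B^{1+\theta}.$$
Thus $\Phi\in C^s(V)$.

For $m\ge n$, use the embeddings $W_m^1\subset W_{m'}^1$ with $m'<n$. The number $m'\lambda/(n-m')$ tends to infinity as $m'\uparrow n$. ∎

**Remark 2.** Let $n=3$ and $m=p=2$, equip $B$ with its Hilbert norm, and let $V$ be closed. Under conditions 1)–3) the proof shows that $J''$ is bounded on $V$, so $J'$ is Lipschitz with some constant $L$. For $\beta>L/2$ the functional $J(\vartheta)+\beta\|\vartheta-\hat\vartheta\|_B^2$ is continuous and strongly convex on $V$. It therefore has exactly one minimizer for every $\hat\vartheta\in B$. This complements [1, Theorem 3], which gives uniqueness for any $\beta>0$ and a dense set of $\hat\vartheta$.

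## 5. Exactness of the exponents

We show that the order $s_*(m)$ cannot be increased independently of the ellipticity ratio. It is enough to consider a linear equation with a scalar coefficient and a linear criterion.

**Theorem 5.** *Let $1\le m<n$ and $s>s_*(m)$. There is a number $\Lambda=\Lambda(n,m,s)>1$ with the following property. Suppose that, for some $D>0$, the set $V$ contains all controls $(aI,q_0)$ with*
$$a\in W_m^1(\Omega),\qquad1\le a\le\Lambda+1,\qquad\|\nabla a\|_m\le D.$$
*Then there are a continuous function $f_0$ with compact support in $\Omega$ and a control $\vartheta_0\in V$ such that, for $f=0$ and $F=f_0(x)u$, neither of the relations*
$$J(\vartheta_0+z)=P(z)+O(\|z\|_B^s),\qquad\|u(\vartheta_0+z)-P(z)\|_{W_2^1}=O(\|z\|_B^{s/2}) \tag{20}$$
*holds as $z\to0$, $\vartheta_0+z\in V$. Here $P$ is any polynomial on $B$, of any degree, with values in $R$ or in $W_2^1(\Omega)$ respectively.*

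**Proof.** We use homogeneous solutions of small degree, as in [9, 14], and a spectral representation familiar from the theory of composites [15].

Put $d=2$ if $m<2$, and $d=n$ otherwise. In both cases $m<d$ and $s_*(m)=m(d-2)/(d-m)$. Assume $0\in\Omega$, and write $x=(y,y')\in R^d\times R^{n-d}$. For $d=n$ the variable $y'$ is absent.

*Step 1. A singular solution.* On the sphere $\{\omega\in R^d:|\omega|=1\}$ choose a smooth function $\kappa$, even in $\omega_1$, with $1\le\kappa\le\Lambda$. Require that $\kappa=1$ for $|\omega_1|\le1/3$ and $\kappa=\Lambda$ for $|\omega_1|\ge2/3$. Consider on the sphere the eigenvalue problem
$$-\operatorname{div}_\omega(\kappa\nabla_\omega\phi)=\ell\,\kappa\phi.$$
Write its least positive eigenvalue as $\ell=\alpha(\alpha+d-2)$ with $\alpha>0$, and let $\phi$ be a corresponding eigenfunction. It is smooth.

The odd function $\max\{-1,\min\{1,3\omega_1\}\}$ is orthogonal to constants with weight $\kappa$. Its gradient vanishes wherever $\kappa\ne1$, so its Rayleigh quotient is at most $C(d)/\Lambda$. Hence $\alpha^2\le C(d)/\Lambda$. Since $s>s_*(m)$, we can fix $\Lambda$ so large that
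$$d-2+2\alpha<s\,(d/m-1). \tag{21}$$

Extend $\kappa$ to $R^d\setminus\{0\}$ homogeneously of degree zero, and put $w(y)=|y|^\alpha\phi(y/|y|)$. Then $w\in W^1_{2,\mathrm{loc}}(R^d)$ and $\operatorname{div}(\kappa\nabla w)=0$ for $y\ne0$. The integral of $|\kappa\nabla w|$ over $|y|=r$ is $O(r^{d-2+\alpha})$, which tends to zero with $r$. The equation therefore holds weakly in all of $R^d$.

*Step 2. The data.* For small $\rho$ choose a smooth function $\eta$ supported in $\{|x|<2\rho\}\subset\Omega$, with $0\le\eta\le1$, $\eta=1$ for $|x|\le\rho$, and $|\nabla\eta|\le2/\rho$. Put $a=1+\eta(\kappa-1)$.

This function is smooth outside $\{y=0\}$, a set missed by almost every line parallel to a coordinate axis. Moreover $|\nabla a|\le M(|y|^{-1}+\rho^{-1})$, with $M$ independent of $\rho$. Since $m<d$, it follows that $a\in W_m^1(\Omega)$ and $\|\nabla a\|_m\le M\rho^{n/m-1}$. Fix $\rho$ so that this norm is at most $D/2$, and put $\vartheta_0=(aI,q_0)$.

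Choose smooth cut-off functions $\chi(y)$ and $\zeta(y')$, equal to $1$ near the origin, whose product is supported in $\{|x|<\rho\}$. For $d=n$ take $\zeta=1$. Put $u_0=\chi\zeta w$ and
$$f_0=-\operatorname{div}(a\nabla u_0)=-\zeta\operatorname{div}_y\big(\kappa\nabla_y(\chi w)\big)-\kappa\chi w\,\Delta_{y'}\zeta.$$
The first term on the right vanishes near $y=0$ and is smooth. The second is continuous because $\alpha>0$. Thus $f_0$ is continuous with compact support, and $u(\vartheta_0)=u_0$.

*Step 3. The perturbations.* Let $h_1\in C_0^\infty(\{|y|<1\})$, with $0\le h_1\le1$ and $h_1=1$ for $|y|\le1/2$. Put $h_\varepsilon(x)=h_1(y/\varepsilon)$ and $z_\varepsilon=(h_\varepsilon I,0)$. Then
$$\|z_\varepsilon\|_B\le M\varepsilon^{d/m-1}. \tag{22}$$
Hence, for small $\varepsilon$, we have $\vartheta_0+tz_\varepsilon\in V$ for $0\le t\le1$. Below, $c$ and $c_N$ denote positive constants independent of $\varepsilon$. By homogeneity of $w$,
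$$e_\varepsilon:=\int_\Omega h_\varepsilon|\nabla u_0|^2dx\ge c\,\varepsilon^{d-2+2\alpha}. \tag{23}$$

Equip $\mathring W_2^1(\Omega)$ with the scalar product $(v_1,v_2)_a=\int a\nabla v_1\cdot\nabla v_2\,dx$. Define a self-adjoint operator $A$ by
$$(Av_1,v_2)_a=\int_\Omega h_\varepsilon\nabla v_1\cdot\nabla v_2\,dx.$$
Then $0\le A\le1$. Since $\int f_0v\,dx=(u_0,v)_a$ for all $v\in\mathring W_2^1$,
$$u(\vartheta_0+tz_\varepsilon)=(1+tA)^{-1}u_0,\qquad J(\vartheta_0+tz_\varepsilon)=\big((1+tA)^{-1}u_0,u_0\big)_a. \tag{24}$$

The function $v_\varepsilon=h_{2\varepsilon}u_0$ equals $u_0$ for $|y|<\varepsilon$ and vanishes for $|y|\ge2\varepsilon$. It satisfies $|\nabla v_\varepsilon|\le M|y|^{\alpha-1}$. Therefore
$$(Au_0,v_\varepsilon)_a=(Au_0,u_0)_a=e_\varepsilon,\qquad\|v_\varepsilon\|_a^2\le M\varepsilon^{d-2+2\alpha}\le Me_\varepsilon.$$
The Cauchy–Schwarz inequality gives $(A^2u_0,u_0)_a\ge ce_\varepsilon$.

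Let $\pi$ be the spectral measure of $A$ associated with $u_0$. Then $\tau\,d\pi(\tau)/e_\varepsilon$ is a probability measure on $[0,1]$ with mean at least $c$. By Jensen's inequality,
$$\int\tau^i\,d\pi(\tau)\ge c^{\,i-1}e_\varepsilon\qquad(i=1,2,\dots). \tag{25}$$

*Step 4. Finite differences.* Let $N\ge1$ exceed the degree of $P$. For a function $\Theta$ on $[0,1]$ put
$$\Delta_N\Theta=\sum_{i=0}^N(-1)^i\binom Ni\Theta(i/N).$$
For $\Theta(t)=(1+t\tau)^{-1}$ with $0\le\tau\le1$, decomposition into partial fractions gives
$$\Delta_N\Theta=\frac{N!\,(\tau/N)^N}{\prod_{i=1}^N(1+i\tau/N)}\ge\frac{N!}{(2N)^N}\,\tau^N.$$
Combining this with (24), and with (25) for $i=N$ and $i=2N$, we obtain
$$\Delta_NJ(\vartheta_0+tz_\varepsilon)\ge c_Ne_\varepsilon,\qquad\|\Delta_Nu(\vartheta_0+tz_\varepsilon)\|_a^2\ge c_Ne_\varepsilon,$$
where the differences are taken in $t$. On the other hand, $\Delta_NP(tz_\varepsilon)=0$. By (22) and (23), either relation in (20) would therefore imply
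$$\varepsilon^{d-2+2\alpha}\le M\varepsilon^{s(d/m-1)}$$
for all small $\varepsilon$. This contradicts (21). ∎

**Corollary.** *Fix $\Omega$ and $p$ as in Section 1, a number $1\le m<\infty$, and an integer $j\ge1$. The functional $J$ is $j$ times continuously differentiable on $V$, for every choice of $K$, $V$ and data satisfying 1)–3), if and only if*
$$m\ge\max\Big\{2,\ \frac{jn}{n+j-2}\Big\}.$$
*The same assertion for $u:V\to W_2^1(\Omega)$ holds if and only if $m\ge2jn/(n+2j-2)$.*

**Proof.** The two inequalities are equivalent to $j\le s_*(m)$ and $2j\le s_*(m)$ respectively. Sufficiency follows from Theorem 4.

By Taylor's formula along segments, a map with $j$ continuous derivatives on $V$ differs near each point from a polynomial by $O(\|z\|_B^j)$. The data of Theorem 5 satisfy 1)–3). That theorem, with $s=j$ or $s=2j$, gives necessity. ∎

**Remark 3.** The feasible set (3) of [1], taken with $m_i=m$, $\nu_i\le1$ and $\mu_i\ge\Lambda+1$, satisfies the hypothesis of Theorem 5 for any positive bounds $d_j^{(i)}$. Thus the exponent $2$ in Theorem 2 cannot be lowered even for the problem of [1]. Exactness refers throughout to unrestricted ellipticity ratios. For a fixed ratio and $2\le m<n$, Theorem 4 gives an order strictly above $s_*(m)$, and we do not determine its best value.
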